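# The Price of a Post-estimation Adjustment under Misspecification: A Two-Thirds Law with Applications in Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A post-estimation adjustment can raise the expected reward of predict-then-optimize (PTO) by order $n^{-2}$ when the demand model is correct. Albert et al. (2025), who proved this for pricing, asked whether the improvement survives a small error in the model. We determine how much of it any policy can keep. We study least-squares PTO with a scalar decision in a smooth regression model, with Gaussian noise of known variance, a compact parameter set, and one identifiable direction of misspecification that biases the decision. If a policy may fall behind PTO by at most $\ell$ under misspecification, its best uniform improvement under the correct model has exact order
$$\min\{n^{-2},\ n^{-3}+\ell^{2/3}/n\}.$$
Thus every policy that keeps an improvement of order $n^{-2}$ risks a loss of order $n^{-3/2}$, and a policy that risks no loss can gain only order $n^{-3}$. The result covers a wrong intercept in linear and log-linear demand and a wrong exponent in power-law demand, under explicit conditions on the historical prices. For a possibly biased estimate of one parameter, under the curvature condition of Albert et al. with $C<6$, we also compute the frontier at the $n^{-3}$ scale. Its constants are sharp as the parameter range widens, and a closed-form adjustment approaches them.

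## 1. Introduction

A firm that prices from data usually fits a demand model and charges the price that is optimal for the fit. This is the predict-then-optimize (PTO) approach. Albert et al. (2025) showed that a small correction between the two steps does better. Let $R_\theta(x)$ be the reward when the true parameter is $\theta$ and the decision-maker (DM) optimizes as if it were $x$. Suppose that
$$R_\theta'''(\theta)/R_\theta''(\theta)=C/\theta \tag{1}$$
for a constant $C$, and that $\hat\theta$ is a regular unbiased estimator with variance $\sigma^2/n$. Replacing $\hat\theta$ by
$$\hat\theta+\frac{(2-C)\sigma^2}{2n\hat\theta} \tag{2}$$
then raises the expected reward at every $\theta$ by $|R_\theta''(\theta)|(2-C)^2\sigma^4/(8\theta^2n^2)$, to leading order.

This guarantee assumes that the rest of the demand model is exactly right. The authors close by asking whether the improvement persists when the intercept or the exponent of the demand curve is slightly wrong. Their running example shows how little room there is.

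**Example 1 (Linear demand with a wrong intercept).** The DM fits $d(p)=a-\theta p$ with $a$ treated as known, so $C=-6$. The true intercept is $a+\eta$. If $\eta<0$, least squares overstates the price sensitivity and the PTO price is too low. Adjustment (2) lowers it further. By (18) in Appendix A, the adjustment loses to PTO, to leading order, once
$$\eta\left(\frac{\sum_i p_i}{\sum_i p_i^2}-\frac\theta a\right)<-\frac{2\sigma^2}{n\theta}.$$
One experiment of Albert et al. has $a=60$, $\theta=3$, noise variance $10$, and $100$ prices evenly spaced in $[0.1,6]$. There the threshold is $\eta\approx-0.03$. The standard error of an estimated intercept would be about $0.64$.

A different policy might be less fragile. It could test the model, average across models, or use the data in any other way. We therefore ask how much *any* policy can gain when the model is right, if it may lose at most $\ell$ relative to PTO when the model is wrong. Our setting is smooth Gaussian regression with known variance, a compact parameter set, a scalar decision, and one identifiable direction of misspecification. The contributions are as follows.

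- **A limit for all policies.** The uniform gain is at most a constant times $\min\{n^{-2},n^{-3}+\ell^{2/3}/n\}$. Keeping a fixed fraction of the $n^{-2}$ improvement therefore forces a worst-case loss of order $\sqrt n$ times that improvement (Theorem 1).
- **A matching adjustment.** A two-term adjustment attains this order for every $\ell$. It allows any finite number of parameters and does not need condition (1) (Theorem 1).
- **The tolerable model error.** If no loss is allowed, an $n^{-2}$ gain is possible when the misspecification is $O(1/n)$ and impossible when it is of larger order (Proposition 2).
- **Exact constants.** For a possibly biased estimate of one parameter under (1) with $C<6$, we find the frontier at the $n^{-3}$ scale, up to an error that vanishes as the parameter range widens (Theorem 2).

## 2. Related literature

The closest work is Albert et al. (2025), whose guarantees assume a correct model. He et al. (2026) extend such adjustments to rollout decisions under a prior. Gotoh et al. (2025) obtain $n^{-2}$ improvements over sample average approximation. On the negative side, Lam (2021) rules out first-order improvements over empirical optimization for a broad class of methods. Lam and Wang (2026) show that directional perturbations give at most second-order improvements unless they use correct side information. Elmachtoub et al. (2025) compare PTO with integrated methods under misspecification. Our bound applies to all policies, and it shows when even a second-order improvement is out of reach.

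The trade-off between performance at a favored model and performance elsewhere goes back to Hodges and Lehmann (1952) and Bickel (1984). Recent treatments include Armstrong et al. (2025) and Andrews et al. (2026). These papers study risk at first order. Our benchmark is the plug-in decision for the restricted model, which is already first-order efficient when that model holds. The trade-off therefore occurs at higher orders. We are not aware of a published counterpart of the frontier in Theorem 1.

Our proofs use several classical ideas. Mixing a prior on the favored model with a prior on alternatives is due to Hodges and Lehmann (1952). Bounding second-order gains through smooth priors follows Levit (1980) and Ghosh and Sinha (1981). The integration by parts is the one behind the van Trees inequality (Gill and Levit 1995), and the orthogonality of an efficient estimator to a specification statistic is that of Hausman (1978). The step we add is to choose the misspecification, as a function of the parameter, so that it cancels the entire second-order gain.

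## 3. Framework for PTO Adjustment under Misspecification

**Setup and Notation.** The DM has $n$ observations with independent Gaussian noise of known variance. A fixed fraction is taken at each of $k$ historical prices. The rescaled averages at these prices form a sufficient statistic
$$Y\sim N\big(m(\theta,\delta),\,I_k/n\big),\qquad(\theta,\delta)\in\mathcal K=\Theta\times[-\rho,\rho],$$
where $\Theta\subset\mathbb R^q$ is a compact box with nonempty interior. The *nominal model* is $\delta=0$. We choose coordinates so that $\theta$ is the limit of the nominal least-squares estimator and $\delta$ is the resulting error in the decision. Write $m_0(\theta)=m(\theta,0)$, and let $J(\theta)$ be its Jacobian.

**Assumption 1 (Regularity of the Estimators).** The map $m$ is smooth near $\mathcal K$. There are smooth maps $T$ and $U$, defined near $m(\mathcal K)$, such that:

1. $T(m(\theta,\delta))=\theta$ and $U(m(\theta,\delta))=\delta$.
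2. $T$ solves the nominal least-squares equations $J(T(y))^\top\big(y-m_0(T(y))\big)=0$.

The DM chooses a decision in a compact interval $\mathcal Z$ and receives reward $F(z;\theta,\delta)$.

**Assumption 2 (Structure of the Reward).** There is a smooth function $z(\theta)$, with values in the interior of $\mathcal Z$ and $\nabla z\ne0$, such that:

1. $F$ is continuous, and $F(\cdot\,;\theta,\delta)$ has the unique maximizer $z(\theta)+\delta$.
2. $F$ is smooth near the points $(z(\theta);\theta,\delta)$, and $H(\theta):=-F_{zz}(z(\theta);\theta,0)>0$.
3. $\delta F_z(z(\theta);\theta,\delta)>0$ for $\delta\neq0$.

Put $\hat\theta=T(Y)$ and $\hat\delta=U(Y)$. The PTO decision is $\hat z=z(\hat\theta)$. These definitions, and the adjustments below, apply when $Y$ is in a fixed small neighborhood of $m(\mathcal K)$. Any feasible decision may be used on the exponentially unlikely complement.

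The assumptions cover both misspecifications named by Albert et al. In the next result, $\vartheta$ is the true demand parameter and $\eta$ is the model error.

**Proposition 1.** *Suppose that there are at least two distinct historical prices, that prices and nominal parameters are positive, and that the nominal optimal prices are interior to $\mathcal Z$. After a change of coordinates, Assumptions 1 and 2 hold for small $\rho$ in the following revenue-maximization problems. Each side condition is required for all $\theta\in\Theta$.*

- *Linear demand $d=a+\eta-\vartheta p$, if $a-\theta p_i>0$ at every historical price.*
- *Log-linear demand $\log d=a+\eta-\vartheta p$, with noise on the log scale.*
- *Power-law demand $d=(a-\vartheta p)_+^{\gamma+\eta}$, if $a-\theta p_i\ge1$ at every historical price.*
- *Two-parameter demand $d=\vartheta_1-\vartheta_2p+\eta P(p)$ with at least three prices, where $P$ is a quadratic orthogonal to $1$ and $p$ under the design, if $(pP(p))'\ne0$ at $p=\theta_1/(2\theta_2)$.*

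### 3.1. The Gain-Loss Frontier

A *policy* $\pi$ is any measurable, possibly randomized, map from $Y$ to $\mathcal Z$. By sufficiency, this includes every procedure based on the raw data. Its gain over PTO is
$$G(\theta,\delta)=\mathbb E_{\theta,\delta}\big[F(\pi;\theta,\delta)-F(\hat z;\theta,\delta)\big].$$
The best uniform nominal gain under a loss allowance $\ell\ge0$ is
$$\Gamma_n(\ell)=\sup_\pi\Big\{\min_{\theta\in\Theta}G(\theta,0)\ :\ G\ge-\ell\text{ on }\mathcal K\Big\}.$$

**Theorem 1 (Two-Thirds Law).** *Suppose Assumptions 1 and 2 hold, and let*
$$\Phi_n(\ell)=\min\{n^{-2},\ n^{-3}+\ell^{2/3}/n\}.$$
*There are positive constants $c_1,c_2,c_3,n_0$ and a probability density $w$, positive on the interior of $\Theta$, such that the following hold for all $n\ge n_0$ and $\ell\ge0$.*

*(i) Every policy with $G(\theta,\delta)\ge-\ell$ for all $\theta\in\Theta$ and $|\delta|\le c_3/\sqrt n$ satisfies*
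$$\int_\Theta w(\theta)G(\theta,0)\,d\theta\le c_2\Phi_n(\ell).$$

*(ii) There are smooth functions $g,h$ and a number $s>0$ for which the policy*
$$\pi=\hat z+s\,h(\hat\theta)\,\hat\delta+s^2g(\hat\theta) \tag{3}$$
*has $G\ge-\ell$ on $\mathcal K$ and $G(\theta,0)\ge c_1\Phi_n(\ell)$ for all $\theta\in\Theta$.*

*In particular, $c_1\Phi_n(\ell)\le\Gamma_n(\ell)\le c_2\Phi_n(\ell)$.*

The proof is in Appendix A.

**Magnitude of the Improvement.** Three points on the frontier are:

| Order of allowed loss | Order of best nominal gain |
|---|---|
| from $0$ to $n^{-3}$ | $n^{-3}$ |
| $n^{-2}$ | $n^{-7/3}$ |
| $n^{-3/2}$ or more | $n^{-2}$ |

In Example 1, adjustment (2) gains order $n^{-2}$ and has worst-case loss of order $n^{-1}$. That loss can be reduced to order $n^{-3/2}$ while keeping the order of the gain, and no further. Part (i) also holds for any larger family of alternatives, since enlarging the family only adds constraints.

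**The Form of the Adjustment.** An informal calculation explains the exponent. Take $z(\theta)=\theta$, reward $-\frac12(z-\theta-\delta)^2$, and $Y\sim N((\theta,\delta),I_2/n)$. With $h=1$, the leading terms of the gain of (3) are
$$s\delta^2+s^2g\delta+\frac{s^2}{n}\Big(-g'-\frac12\Big).$$
The shift $s^2g$ earns the nominal gain, but it creates an exposure that is linear in $\delta$. The term $s\hat\delta$ caps the resulting loss at $s^3g^2/4$, at a variance cost of $s^2/(2n)$. A loss of order $s^3$ thus buys a gain of order $s^2/n$.

### 3.2. The Tolerable Size of the Misspecification

Let $\Gamma_n(0;r)$ be the best uniform nominal gain when $G\ge0$ is required only for $|\delta|\le r$, where $0<r\le\rho$.

**Proposition 2 (Critical Radius).** *Suppose Assumptions 1 and 2 hold. If $nr_n$ is bounded, then $\Gamma_n(0;r_n)$ has exact order $n^{-2}$. For each integer $j\ge2$ there is a constant $c$ such that, for all large $n$ and all $r$,*
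$$\Gamma_n(0;r)\le c\,\big(n^{-3}+n^{-2}(nr)^{-j}\big).$$

Hence the gain is $o(n^{-2})$ whenever $nr_n\to\infty$. It has order $n^{-3}$ as soon as $r_n\ge n^{-1+\varepsilon}$ for some $\varepsilon>0$. The critical radius $1/n$ is far below the scale $n^{-1/2}$ at which the data can detect a model error.

## 4. Closed-form Adjustment and Exact Constants

We now consider one parameter in $\Theta=[\theta_-,\theta_+]\subset(0,\infty)$. We label each decision by the parameter value for which it is optimal, so that $z(\theta)=\theta$. The true parameter is $\theta+\delta$, and $\hat\theta$ is biased for it when $\delta\ne0$.

**Assumption 3 (Possibly Biased Estimator).** The sufficient statistic consists of independent variables $\hat\theta\sim N(\theta,\sigma^2/n)$ and $\hat\delta\sim N(\delta,\tau^2/n)$. The reward is $F(x;\theta,\delta)=\nu(\delta)R_{\theta+\delta}(x)$, where $\nu$ is smooth and positive with $\nu(0)=1$. It satisfies Assumption 2, and $R$ satisfies (1) with $C<6$.

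Log-linear demand with a wrong intercept has this form. So does linear or log-linear pricing when PTO pools a price experiment with older data whose slope may differ. In that case $\hat\delta$ is the experimental estimate minus the pooled one.

The natural unit for gains and losses is
$$\Delta_n(\theta)=\frac{H(\theta)\,\sigma^8}{\tau^2\theta^4n^3}.$$
For $\lambda\ge0$, let $V_n(\lambda)$ be the supremum of $\min_\theta G(\theta,0)/\Delta_n(\theta)$ over all policies with $G(\theta,\delta)\ge-\lambda\Delta_n(\theta)$ on $\mathcal K$.

**Theorem 2 (Exact Frontier).** *Suppose Assumption 3 holds and $\Lambda:=\log(\theta_+/\theta_-)\ge1$. Fix $\lambda\geq 0$ and put $B=3-C/2$. Let $t$ be the unique positive solution of*
$$B(1+t)(2t^2+Bt-B)=2\lambda,$$
*and put $K(\lambda)=\frac12B^2(1+t)(2B+3t+1)$. Then*
$$K(\lambda)\le\liminf_{n\to\infty}V_n(\lambda)\le\limsup_{n\to\infty}V_n(\lambda)\le K(\lambda)+\frac c\Lambda,$$
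*where $c$ depends only on $C$ and $\lambda$. The value $K(\lambda)$ is approached, as $\kappa\uparrow B(1+t)$, by the adjusted estimate*
$$\hat\theta+\frac{\kappa\sigma^4}{n\tau^2\hat\theta^2}\left(\hat\delta+\frac{(B+2t+1)\sigma^2}{n\hat\theta}\right). \tag{4}$$

**Values of the Constant.** With no loss allowed, $t=(\sqrt{B^2+8B}-B)/4$. This gives $K(0)\approx495.7$ for linear demand ($C=-6$) and $K(0)\approx293.5$ for log-linear demand ($C=-4$). As $\lambda\to\infty$, the two-thirds law reappears as $K(\lambda)\sim\frac32B^{4/3}\lambda^{2/3}$.

**The Role of the Specification Statistic.** Adjustment (4) leaves the estimation step unchanged, but it needs the signed statistic $\hat\delta$. This cannot be avoided.

**Proposition 3.** *Suppose Assumption 3 holds. Consider policies that depend only on $\hat\theta$, $|\hat\delta|$ and independent randomization. If their worst-case loss on $\mathcal K$ is $O(n^{-3})$, then $\limsup_n n^3\min_\theta G(\theta,0)\le0$.*

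In the regressions above, the nominal residual sum of squares is a multiple of $\hat\delta^2$ plus independent noise. Proposition 3 therefore covers every adjustment computed from the estimate and its usual standard error.

## 5. Conclusion

In the models studied here, the $n^{-2}$ improvement from a post-estimation adjustment is paid for by a larger exposure to model error. The exchange rate is a two-thirds power law, and no policy can improve on its order. A small correction toward the decision of the larger model attains it.

Our results assume Gaussian noise and a scalar decision, and the required sample size depends on the problem and on $\Theta$. The impossibility results carry over to unknown noise variance and to larger families of alternatives. The matching policies use the known variance and one specified direction of misspecification. We do not claim that they remain valid when several directions are present.

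## Appendix A. Proofs in Section 3

**Proof of Proposition 1.** Let $\mu(\vartheta,\eta)$ be the mean of $Y$ and $z^*(\vartheta,\eta)$ the optimal decision. In each example, $\mu(\cdot,0)$ is an embedding near $\Theta$, so the nearest-point projection $T$ is smooth near its image. The revenue has a unique nondegenerate maximum for small $\eta$. Define
$$\theta=T(\mu(\vartheta,\eta)),\qquad\delta=z^*(\vartheta,\eta)-z(\theta).$$
This map is the identity on $\eta=0$.

It suffices to check, on $\Theta\times\{0\}$, that the Jacobian of $\mu$ has full column rank and that $\partial_\eta\delta\ne0$. Then $(\theta,\delta)$ are coordinates near $\Theta\times\{0\}$, the map $\mu$ is an embedding there, and $\delta\circ\mu^{-1}$ extends to a smooth map $U$. Assumption 2(3) follows for small $\rho$ from nondegeneracy of the maximum.

The condition $\partial_\eta\delta\neq0$ does not depend on how decisions are labeled. In the first three cases we label them so that $z(\theta)=\theta$. Sums run over observations.

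*Linear.* Here $z^*=a\vartheta/(a+\eta)$ and $\theta=\vartheta-\eta\sum p_i/\sum p_i^2$. Hence
$$\partial_\eta\delta=\frac{\sum p_i}{\sum p_i^2}-\frac{\theta}{a}=\frac{\sum p_i(a-\theta p_i)}{a\sum p_i^2}>0.$$
Two distinct prices give the rank condition.

*Log-linear.* Here $z^*=\vartheta$ and $\theta$ is as above, so $\partial_\eta\delta=\sum p_i/\sum p_i^2>0$. The rank condition is the same.

*Power law.* Put $x_i=a-\theta p_i\ge1$. The derivatives of mean demand in $\vartheta$ and $\eta$ are $-\gamma p_ix_i^{\gamma-1}$ and $x_i^\gamma\log x_i$. They are not proportional, because $x_i\log x_i/p_i$ is strictly decreasing in $p_i$. Since $z^*=\vartheta(1+\gamma+\eta)/(1+\gamma)$,
$$\partial_\eta\delta=\frac\theta{1+\gamma}+\frac{\sum p_ix_i^{2\gamma-1}\log x_i}{\gamma\sum p_i^2x_i^{2\gamma-2}}>0.$$

*Two parameters.* Orthogonality gives the rank condition and $\theta=\vartheta$. The first-order condition gives $\partial_\eta\delta=(pP(p))'/(2\theta_2)$ at $p=\theta_1/(2\theta_2)$. ∎

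### A.1. Preliminaries

We write $\lesssim$ for inequality up to a constant that does not depend on $n$, $\theta$ or $\delta$. The vector $Y$ leaves a fixed neighborhood of its mean with probability $O(\exp(-cn))$, and rewards are bounded. We may therefore extend locally defined functions of $Y$ by smooth cutoffs, at a cost of $O(\exp(-cn))$ in each expectation.

Define
$$\Sigma=(J^\top J)^{-1},\qquad\mathcal Df=\nabla z^\top\Sigma\nabla f,\qquad v=\mathcal Dz>0,\qquad\tau^2=|\nabla U(m_0)|^2.$$
Let $T'$ be the Jacobian of $T$. Differentiating the least-squares equations and the identity $U(m_0(\theta))=0$ gives, at $y=m_0(\theta)$,
$$T'=\Sigma J^\top,\qquad T'T'^\top=\Sigma,\qquad T'\nabla U=0. \tag{5}$$

Let $\psi(y)=F_z(z(T(y));\theta,\delta)$ and $\psi_0=\psi(m(\theta,\delta))$. Differentiating $F_z(z(\theta)+\delta;\theta,\delta)=0$ at $\delta=0$, and using Assumption 2(3) with compactness, gives
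$$\psi_0=H\delta+O(\delta^2),\qquad\delta\psi_0\ge c_0\delta^2\ \text{ on }\mathcal K \tag{6}$$
for some $c_0>0$.

### A.2. Attaining the Frontier

**Lemma 1.** *There are smooth functions $a_1,a_2,a_4$ and a smooth vector field $a_3$ on $\Theta$ such that, for any fixed smooth $g$ and $h$, uniformly on $\mathcal K$,*
$$\mathbb E[\psi\,h(\hat\theta)\hat\delta]=h\delta\psi_0+\frac{H\delta}n(a_1h-\mathcal Dh)+\frac H{n^2}(a_2h+a_3\cdot\nabla h)+O\Big(\frac{\delta^2}n+\frac{|\delta|}{n^2}+\frac1{n^3}\Big), \tag{7}$$
$$\mathbb E[\psi\,g(\hat\theta)]=g\psi_0+\frac Hn(a_4g-\mathcal Dg)+O\Big(\frac{|\delta|}n+\frac1{n^2}\Big). \tag{8}$$

*Proof.* Let $\mathcal L$ be half the Laplacian in $y$. For smooth $f$, Taylor's formula gives
$$\mathbb Ef(Y)=f(m)+\frac{\mathcal Lf(m)}n+\frac{\mathcal L^2f(m)}{2n^2}+O(n^{-3}).$$
Take $f=\psi U\,(h\circ T)$. Then
$$\mathcal Lf=h\,\mathcal L(\psi U)+\nabla(h\circ T)\cdot(U\nabla\psi+\psi\nabla U)+\psi U\,\mathcal L(h\circ T).$$
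At $y=m$ we have $U=\delta$ and $\psi=O(\delta)$. By (5),
$$\nabla(h\circ T)\cdot\nabla\psi=-H\mathcal Dh+O(\delta),\qquad\nabla(h\circ T)\cdot\nabla U=O(\delta).$$
Also, $\mathcal L(\psi U)=U\mathcal L\psi+\psi\mathcal LU+\nabla\psi\cdot\nabla U$ vanishes at $\delta=0$ by (5). It therefore equals $Ha_1\delta+O(\delta^2)$ for a smooth $a_1$. This gives the $1/n$ term of (7).

The quantity $\frac12\mathcal L^2f(m)$ is the mean of the quartic Taylor term of $f$ at a standard normal vector $Z$. When $\delta=0$, the product $\psi U$ vanishes to second order at $m$, so at most two derivatives of $h$ occur. Second derivatives occur only in
$$\tfrac12(T'Z)^\top\nabla^2h\,(T'Z)\,(\nabla\psi\cdot Z)(\nabla U\cdot Z).$$
This term has mean zero. Indeed, $\nabla\psi\cdot Z$ is a function of $T'Z$, and $\nabla U\cdot Z$ is independent of $T'Z$ by (5). The remaining terms are linear in $h$ and $\nabla h$, which defines $a_2$ and $a_3$. A nonzero $\delta$ changes this coefficient by $O(\delta)$. This proves (7).

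For (8), take $f=\psi\,(g\circ T)$ and let $a_4=\mathcal L\psi(m_0)/H$ at $\delta=0$. Then $\mathcal Lf(m)=H(a_4g-\mathcal Dg)+O(\delta)$. ∎

For a policy $\hat z+D$ with $D$ uniformly small, Taylor's formula gives
$$G=\mathbb E[\psi D]+\tfrac12\mathbb E[F_{zz}(\tilde z;\theta,\delta)D^2]+O(\exp(-cn)), \tag{9}$$
where $\tilde z$ lies between $\hat z$ and $\hat z+D$.

**Lemma 2.** *Let $g$ and $h>0$ be smooth, and define*
$$Q_\theta(u)=hu^2+(g-\mathcal Dh+a_1h)u-\mathcal Dg+a_4g+a_2h+a_3\cdot\nabla h-\tfrac12\tau^2h^2.$$
*Suppose that $Q_\theta(u)>-l(\theta)$ for all $\theta\in\Theta$ and $u\in\mathbb R$, where $l\ge0$ is continuous. Then policy (3) with $s=1/n$ satisfies $G\ge-lH/n^3$ on $\mathcal K$ for all large $n$. Moreover, $n^3G(\theta,0)\to HQ_\theta(0)$ uniformly.*

*Proof.* We have
$$nD=h(\theta)\nabla U(m_0)\cdot(Y-m)+O(|\delta|+|Y-m|^2+n^{-1}),$$
$$F_{zz}(\tilde z;\theta,\delta)=-H+O(|\delta|+|Y-m|+n^{-1}).$$
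Hence $n^3\mathbb E[F_{zz}D^2]=-H\tau^2h^2+O(n\delta^2+\sqrt n|\delta|+n^{-1/2})$. With $u=n\delta$, equations (6)–(9) give
$$n^3G(\theta,\delta)=HQ_\theta(u)+O\big((|\delta|+n^{-1/2})(1+u^2)\big).$$
This proves the limit at $\delta=0$.

Since $h>0$ and $\Theta$ is compact, $Q_\theta(u)+l(\theta)\ge c(1+u^2)$ for some $c>0$. The required inequality therefore holds for $|\delta|\le\rho_1$ and large $n$, where $\rho_1>0$ is a small constant. For $|\delta|>\rho_1$, the same equations give $G=h\delta\psi_0/n+O(n^{-2})$, which is positive for large $n$ by (6). ∎

**Proof of Theorem 1(ii).** *A policy with no loss.* Take $h=\exp(\varphi)$ and $g=-\mathcal Dh$. Completing the square gives
$$\frac{Q_\theta(u)}h=\Big(u-\mathcal D\varphi+\frac{a_1}2\Big)^2+\Big[\mathcal D^2\varphi+(a_1-a_4)\mathcal D\varphi+a_3\cdot\nabla\varphi\Big]+a_2-\frac{a_1^2}4-\frac{\tau^2h}2.$$
Let $\varphi=M_2\exp(M_1z(\theta))-M_3$. The bracket equals $M_2\exp(M_1z)\,(M_1^2v^2+O(M_1))$.

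Choose $M_1$ so that the bracket is positive. Then choose $M_2$ so that it exceeds $1+a_1^2/4-a_2$. Finally, choose $M_3$ so that $\tau^2h\le1$. Then $Q_\theta(u)>0$ everywhere. By Lemma 2, the policy has $G\ge0$ on $\mathcal K$ and $G(\theta,0)\gtrsim n^{-3}$.

*Policies with a larger gain.* Take $h=1$. By (6)–(9) and the bound $D^2\le2s^2\hat\delta^2+2s^4g^2$, for small $s$,
$$G\ge c_0s\delta^2+\frac{s^2H}n(a_4g-\mathcal Dg)-c'\Big(\frac{s|\delta|}n+\frac s{n^2}+s^2\delta^2+\frac{s^2}n\Big)-c_g\Big(s^2|\delta|+\frac{s^2}{n^2}+s^4\Big)-O(\exp(-cn)).$$
Here $c'$ does not depend on $g$, while $c_g$ does.

Take $g=-M_5\exp(M_4z)$, so that $a_4g-\mathcal Dg=M_5\exp(M_4z)(M_4v-a_4)$. Choose $M_4$ and $M_5$ so that $H(a_4g-\mathcal Dg)\ge c'+2$. For a large constant $M$, large $n$, and $M/n\le s\le1/(M\sqrt n)$, we obtain
$$G\ge\frac{s^2}n+\frac{c_0}2s\delta^2-c''s^2|\delta|.$$
Thus $G(\theta,0)\ge s^2/n$. Minimizing over $\delta$ gives $G\ge-c_4s^3$ on $\mathcal K$, for a constant $c_4>0$.

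Given $\ell$, put $s=\min\{(\ell/c_4)^{1/3},1/(M\sqrt n)\}$. If $s\ge M/n$, the second policy is feasible and gains at least $s^2/n\gtrsim\Phi_n(\ell)$. Otherwise $\ell\lesssim n^{-3}$ for large $n$, so $\Phi_n(\ell)\lesssim n^{-3}$ and the first policy suffices. ∎

### A.3. The Limit for All Policies

Let $\chi$ be smooth, positive on the interior of $\Theta$, and zero on its boundary. Let $w=w_0\chi^j$, where $w_0$ is smooth and positive and $j\ge4$ is an integer. All integrals below are over $\theta\in\Theta$.

**Lemma 3.** *Fix $\alpha_0\ge1$. For large $n$, every policy satisfies $\int wG(\theta,0)\lesssim n^{-2}$. Moreover, let*
$$0<\alpha\le\alpha_0,\qquad s=\frac{1+\alpha}{\alpha n},\qquad\omega\ge\sqrt n\,s.$$
*There is a function $\delta(\cdot)$ with $|\delta|\lesssim s/\omega$ such that every policy satisfies*
$$\int w\,\big[G(\theta,0)+\alpha G(\theta,\delta(\theta))\big]\lesssim\frac1{\alpha^2n^3}+\frac{\omega^{j-2}}{n^2}. \tag{10}$$
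*The constants and the threshold for $n$ do not depend on $\alpha$, $\omega$ or the policy.*

*Proof.* **Step 1: Reduction to small adjustments.** Fix $\varepsilon\in(0,1)$. Choose $r_1>0$ so that $F_{zz}\le-(1-\varepsilon)H(\theta)$ within distance $2r_1$ of $z(\theta)$ when $|\delta|$ is small. Put
$$D=(\pi-\hat z)\,\mathbf 1\{|\pi-\hat z|\le r_1\}.$$
If $|\delta|$ and $|Y-m|$ are small enough, every decision farther than $r_1$ from $\hat z$ is worse than $\hat z$. This follows from compactness and uniqueness of the maximizer. Applying Taylor's formula to the remaining decisions gives, for small $|\delta|$,
$$G(\theta,\delta)\le\mathbb E_{\theta,\delta}\big[\psi D-\tfrac12(1-\varepsilon)HD^2\big]+O(\exp(-cn)). \tag{11}$$
The variable $D$ is bounded and depends only on the data and the randomization.

**Step 2: Factoring out the score.** Let $N(\theta,y)=J(\theta)^\top(y-m_0(\theta))$. Both $N(\theta,y)$ and $F_z(z(T(y));\theta,0)$ vanish when $\theta=T(y)$. For $y$ near $m_0(\theta)$, the integral form of Taylor's formula gives
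$$N=N_1\,(T(y)-\theta),\qquad F_z(z(T(y));\theta,0)=-N_2^\top(T(y)-\theta).$$
The factors are smooth in $(\theta,y)$. At $y=m_0(\theta)$ they equal $N_1=\Sigma^{-1}$ and $N_2=H\nabla z$. With $A=N_1^{-\top}N_2$, we can write
$$\psi=-A(\theta,y)^\top N(\theta,y)+\delta\,W(\theta,\delta,y). \tag{12}$$
Here $W$ is smooth, and $W(\theta,0,m_0(\theta))=H$ by (6). Extend $A$ and $W$ to all $y$ as bounded functions with bounded derivatives.

**Step 3: Integration by parts.** Let $\delta(\cdot)$ be smooth, with $|\delta|\lesssim n^{-1/2}$. Put $\bar m(\theta)=m(\theta,\delta(\theta))$ and $e=\bar m-m_0$, and let $e'$ be the Jacobian of $e$. Assumption 1 gives $J^\top e=0$. The density $f_\theta$ of the normal law with mean $\bar m(\theta)$ and covariance $I_k/n$ therefore satisfies
$$\nabla_\theta f_\theta(y)=n\,\big[N+e'^\top(y-\bar m)\big]f_\theta(y).$$
Substitute (12) into (11) and integrate against $w$. For fixed $y$, integrate by parts in $\theta$. There is no boundary term because $w$ vanishes on the boundary. We obtain
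$$\int wG(\theta,\delta(\theta))\le\int w\,\mathbb E_{\theta,\delta(\theta)}\big[S_1D-\tfrac12(1-\varepsilon)HD^2\big]+O(\exp(-cn)), \tag{13}$$
where
$$S_0=\frac{\operatorname{div}_\theta(wA)}{nw},\qquad S_1=S_0+\delta W+A^\top e'^\top(Y-\bar m).$$
For $\delta\equiv0$ we have $S_1=S_0$, and $|S_0|\lesssim1/(n\chi)$. Maximizing the integrand over $D$ proves the first claim of the lemma.

Now let $L$ be the likelihood ratio of $(\theta,\delta(\theta))$ to $(\theta,0)$, and put $\Xi=S_0+\alpha LS_1$. Add $\alpha$ times (13) to its nominal version. Up to $O(\exp(-cn))$, the left side of (10) is at most
$$\int w\,\mathbb E_{\theta,0}\big[\Xi D-\tfrac12(1-\varepsilon)H(1+\alpha L)D^2\big]\le\int w\,\mathbb E_{\theta,0}\frac{\Xi^2}{2(1-\varepsilon)H(1+\alpha L)}. \tag{14}$$

**Step 4: Canceling the leading term.** Let $b(\theta)$ be the value of $nS_0$ at $y=m_0(\theta)$. Then $\chi b$ is smooth on $\Theta$, and
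$$|S_0-b/n|\lesssim|Y-m_0|/(n\chi).$$
Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $1$ and to $1$ above $2$. Choose
$$\delta(\theta)=-s\,\frac{b(\theta)}{H(\theta)}\,\zeta\Big(\frac{\chi(\theta)}\omega\Big). \tag{15}$$
Then $|\delta|\lesssim s/\max(\chi,\omega)\le n^{-1/2}$, and $|e'|\lesssim|\delta|+|\nabla\delta|\lesssim s/\chi^2$. Decompose
$$\Xi=\Big[\frac{(1+\alpha)b}n+\alpha H\delta\Big]+(1+\alpha)\Big(S_0-\frac bn\Big)+\alpha\delta(W-H)+\alpha LA^\top e'^\top(Y-\bar m)+\alpha(L-1)(S_0+\delta W).$$
By (15), the first bracket vanishes when $\chi\ge2\omega$. It is $O(1/(n\chi))$ otherwise.

Norms below are taken under $\mathbb P_{\theta,0}$. The $L^4$ norms of $Y-m_0$ and $Y-\bar m$ are $O(n^{-1/2})$. Also,
$$L=\exp\big(n\,e^\top(Y-m_0)-n|e|^2/2\big),\qquad\|L-1\|_4\lesssim\sqrt n\,|\delta|\lesssim\min\{1,\sqrt n\,s/\chi\}.$$
Since $\alpha s\lesssim1/n$, the second, third and fourth terms of $\Xi$ have $L^2$ norm $O(n^{-3/2}\chi^{-2})$. Since $|S_0+\delta W|\lesssim s/\chi$, the last term has norm $O(\alpha\sqrt n\,s^2\chi^{-2})$. Therefore
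$$\|\Xi\|_2\lesssim\frac1{\alpha n^{3/2}\chi^2}+\frac{\mathbf 1\{\chi\le2\omega\}}{n\chi}. \tag{16}$$
Substituting (16) into (14), with $w\lesssim\chi^j$ and $1+\alpha L\ge1$, proves (10). ∎

**Proof of Theorem 1(i).** Apply Lemma 3 with $j=4$, with $w$ normalized to be a density, and with $\omega=\sqrt n\,s$. Then $|\delta(\theta)|\le c_3/\sqrt n$ for a constant $c_3$, and $\omega^2/n^2\lesssim1/(\alpha^2n^3)$. For every $\alpha\in(0,1]$,
$$\int wG(\theta,0)\le\alpha\ell+\frac c{\alpha^2n^3}.$$
Take $\alpha=1$ if $\ell\le n^{-3}$, and $\alpha=1/(n\ell^{1/3})$ otherwise. The right side is then $O(n^{-3}+\ell^{2/3}/n)$. The bound $O(n^{-2})$ is the first claim of Lemma 3. ∎

**Proof of Proposition 2.** For the policy $\hat z+g(\hat\theta)/n$, equations (8) and (9) give
$$G=\frac{g\psi_0}n+\frac H{n^2}\Big(a_4g-\mathcal Dg-\frac{g^2}2\Big)+O\Big(\frac{|\delta|}{n^2}+n^{-5/2}\Big). \tag{17}$$
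Take $g=-\varepsilon\exp(Mz)$. Uniformly for bounded $u=n\delta$,
$$\frac{n^2G}H\to\varepsilon\exp(Mz)\Big(Mv-a_4-u-\frac\varepsilon2\exp(Mz)\Big).$$
The limit is positive for large $M$ and then small $\varepsilon$. Together with the first claim of Lemma 3, this settles the case of bounded $nr_n$.

For the second assertion, apply Lemma 3 with exponent $j+2$, with $\alpha=1$, and with $\omega=\max\{2/\sqrt n,\ c/(nr)\}$. For a large constant $c$ we have $|\delta(\theta)|\le r$, so $G(\theta,\delta(\theta))\ge0$. Inequality (10) gives the stated bound. ∎

*The calculation in Example 1.* There $z(\theta)=\theta$ and $T$ is affine. Hence $\mathcal D=\sigma^2\,d/d\theta$ and $a_4=\sigma^2R_\theta'''(\theta)/(2H)=3\sigma^2/\theta$. Adjustment (2) has $g=4\sigma^2/\theta$, and (17) gives
$$n^2G(\theta,u/n)\to\frac{4H\sigma^2}\theta\Big(u+\frac{2\sigma^2}\theta\Big). \tag{18}$$
The value of $\partial_\eta\delta$ in the proof of Proposition 1 converts this into the stated threshold for $\eta$. For fixed $\delta<0$, equation (17) gives a loss of order $1/n$.

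## Appendix B. Proofs in Section 4

Assumption 1 holds with $m=(\theta/\sigma,\delta/\tau)$, $T(y)=\sigma y_1$ and $U(y)=\tau y_2$.

**Proof of Theorem 2.** The left side of the equation for $t$ is negative up to its only positive zero and increases to infinity afterward. So $t$ is well defined.

*Attainment.* Here $\mathcal D=\sigma^2\,d/d\theta$. Since $\psi$ depends only on $y_1$, we have $a_1=a_4=-C\sigma^2/(2\theta)$. At $\delta=0$, the function $\psi U\,(h\circ T)$ is odd in $y_2$, so $a_2=a_3=0$. Adjustment (4) is policy (3) with
$$s=\frac1n,\qquad h=\frac{\kappa\sigma^4}{\tau^2\theta^2},\qquad g=\frac{(B+2t+1)\sigma^2h}\theta.$$
Substitution gives
$$Q_\theta(u)=\frac{\sigma^8}{\tau^2\theta^4}\left[\kappa\Big(\frac{\theta u}{\sigma^2}+B+t\Big)^2-\kappa\Big(t^2-B+\frac\kappa2\Big)\right].$$
At $\kappa^*=B(1+t)$, the quantity $\kappa(t^2-B+\kappa/2)$ equals $\lambda$ and has derivative $\lambda/\kappa^*+\kappa^*/2>0$. It is therefore smaller than $\lambda$ for $\kappa$ just below $\kappa^*$. By Lemma 2, the policy is then feasible for large $n$. As $\kappa\uparrow\kappa^*$, its limiting nominal gain in units of $\Delta_n$ tends to
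$$\kappa^*(B+t)^2-\lambda=K(\lambda).$$

*The limit for all policies.* We refine the proof of Lemma 3, with $\alpha$ fixed and $\omega=\sqrt n\,s$. Choose
$$x=\frac{\log(\theta/\theta_-)}\Lambda,\qquad\chi=x(1-x),\qquad w=\frac{\theta^3\chi^4}{H}.$$
Near $y=m_0(\theta)$, both $A$ and $W$ depend on $y$ only through $T$. By (1),
$$A=-\frac{\sigma^2R_\theta'(T)}{T-\theta}=\sigma^2H\Big[1+\frac{C(T-\theta)}{2\theta}+O((T-\theta)^2)\Big].$$
Hence
$$b=\sigma^2H\Big(\frac{(wH)'}{wH}-\frac C{2\theta}\Big)=\frac{\sigma^2H}\theta(B+4\xi),\qquad\xi:=\frac{\theta\chi'}\chi.$$
Near each interior $\theta$, for large $n$, the function (15) equals $u(\theta)/n$, where $u=-(1+\alpha)b/(\alpha H)$.

Write $Y=m_0+Z/\sqrt n$ with $Z=(Z_1,Z_2)$ standard normal. At each interior $\theta$, the following limits hold in $L^4$:
$$\sqrt n(L-1)\to\frac{uZ_2}\tau,\qquad n(S_0+\delta W)\to b+Hu=\frac{Hu}{1+\alpha},\qquad n^{3/2}A\,e'^\top(Y-\bar m)\to\frac{\sigma^2Hu'Z_2}\tau.$$
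In the decomposition of $\Xi$ in Step 4, the second and third terms, multiplied by $n^{3/2}$, converge together to $\beta Z_1$. Here
$$\beta=\sigma\Big[(1+\alpha)\frac{\partial_T\partial_\theta(wA)}w+\alpha u\,\partial_TW\Big]_{T=\theta,\ \delta=0},$$
and $\chi\beta$ is smooth on $\Theta$. Therefore, in $L^2$,
$$n^{3/2}\Xi\to\beta Z_1+\frac{\alpha H}\tau\Big(\sigma^2u'+\frac{u^2}{1+\alpha}\Big)Z_2. \tag{19}$$

The nominal score for $\theta$ is $\sqrt nZ_1/\sigma$. A second integration by parts gives
$$\int w\beta\,\mathbb E_{\theta,0}[Z_1D]=-\frac\sigma{\sqrt n}\int(w\beta)'\,\mathbb E_{\theta,0}D.$$
The left side of (14) is thus unchanged if we replace $\Xi$ by
$$\tilde\Xi=\Xi-n^{-3/2}\beta Z_1-n^{-2}\sigma(w\beta)'/w.$$
This removes the $Z_1$ term from (19). Since $\omega\lesssim n^{-1/2}$, inequality (16) gives $n^{3/2}\|\tilde\Xi\|_2\lesssim\chi^{-2}$. Also, $L\to1$ in probability. Apply dominated convergence in (14), and then let $\varepsilon\downarrow0$. For every sequence of policies,
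$$\limsup_n\ n^3\!\int w\big[G(\theta,0)+\alpha G(\theta,\delta(\theta))\big]\le\frac{\alpha^2}{2(1+\alpha)\tau^2}\int wH\Big(\sigma^2u'+\frac{u^2}{1+\alpha}\Big)^2. \tag{20}$$

Take $\alpha=B/t$, so that $u=-(B+t)\sigma^2(1+4\xi/B)/\theta$. We have $|\xi|\le1/(\Lambda\chi)$ and $|\theta\xi'|\le1/(\Lambda\chi)^2$. It follows that
$$\sigma^2u'+\frac{u^2}{1+\alpha}=\frac{(1+t)(B+t)\sigma^4}{\theta^2}\Big[1+O\Big(\frac1{\Lambda\chi^2}\Big)\Big],$$
with a constant that depends only on $B$ and $t$. Also, $n^3\int w\Delta_n=(\sigma^8/\tau^2)\int\chi^4\,d\theta/\theta$, and $d\theta/\theta=\Lambda\,dx$.

For a feasible policy with nominal gain at least $V\Delta_n$, the integral on the left of (20) is at least $(V-\alpha\lambda)\int w\Delta_n$. Applying (20) to nearly optimal policies gives
$$\limsup_nV_n(\lambda)\le\frac{B\lambda}t+\frac{B^2(1+t)^2(B+t)}{2t}+O(1/\Lambda).$$
Substituting $2\lambda=B(1+t)(2t^2+Bt-B)$ shows that the first two terms sum to $K(\lambda)$. ∎

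**Proof of Proposition 3.** For these policies, symmetry gives $\mathbb E_{\theta,0}[Z_2D]=O(\exp(-cn))$. In the preceding proof we may therefore also subtract from $\tilde\Xi$ the $Z_2$ term of (19), multiplied by $n^{-3/2}$. Its coefficient is $O(\chi^{-2})$, so dominated convergence still applies. Thus (20) holds with right side zero, for every fixed $\alpha>0$. This part of the argument does not use $\Lambda\ge1$.

If the worst-case loss is at most $c/n^3$, then
$$\limsup_nn^3\int wG(\theta,0)\le\alpha c\int w.$$
Letting $\alpha\downarrow0$ completes the proof. ∎
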